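# One scrambled net for many quasi-Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Owen (2021) bounded the optimality gap of a stochastic quasi-Newton method that draws an independent randomized quasi-Monte Carlo (RQMC) sample at every step. Their bound has a noise floor proportional to the step size $\alpha$. We spread one scrambled net over many steps instead. Suppose that $\nu$ points estimate the gradient with variance $O(\nu^{-r})$, where $1<r<3$, and that the sample gradients are regular in the parameter. Then the floor falls to $O(\alpha^r)$, and the gap after $K$ steps falls to $O(K^{-r})$, even with one point per step. For $r\ge2$ this uses a random dyadic ordering and a midpoint step. Smooth integrands in $s$ dimensions give $O(K^{-3}\log^sK)$, where earlier analyses with low discrepancy sequences give $O(K^{-2+\epsilon})$. A weighted average of the iterates has a leading constant that is free of condition numbers and is minimax optimal up to a factor depending only on $r$.

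## 1 Introduction

Variational Bayes (VB) and simulation optimization lead to the problem
$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta)=\mathbb E(f(z;\theta)),\quad z\sim\mathbf U[0,1]^s.\tag{1}$$
Any transformation to a nonuniform distribution is absorbed into $f$. Let $g=\nabla_\theta f$, assume that $\mathbb E(g(z;\theta))=\nabla F(\theta)$, and let $\bar g(\mathcal Z;\theta)$ be the mean of $g$ over a batch $\mathcal Z$ of points. A stochastic quasi-Newton method iterates
$$\theta_{k+1}=\theta_k-\alpha H_k\,\bar g(\mathcal Z_k;\theta_k),\qquad h_1I_d\preccurlyeq H_k\preccurlyeq h_2I_d.\tag{2}$$

Liu and Owen (2021) take the $\mathcal Z_k$ to be independent RQMC samples of $n$ points, with gradient variance at most $M(n)$. Suppose that $F$ is $c$-strongly convex with an $L$-Lipschitz gradient, and that $\alpha\le h_1/(Lh_2^2)$. Their main theorem gives
$$\mathbb E(F(\theta_K)-F^*)\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{\alpha Lh_2^2}{2ch_1}M(n).\tag{3}$$
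We call the part that does not decay with $K$ the *floor*.

In (3), RQMC helps only within a step. Errors from different steps combine at the Monte Carlo rate. The floor is therefore linear in $\alpha$, and for fixed $n$ no step size schedule beats $K^{-1}$. Liu and Owen mention that one could continue along a single RQMC sequence from step to step. They leave this unanalyzed, because the gradient estimates are then no longer conditionally unbiased.

We analyze a scheme in which $B$ consecutive steps share one net. Our main theorem replaces $M(n)$ in (3) by $B\,M(nB)$, at the price of an explicit term of second order in $\alpha$. It contains (3) as the case $B=1$. When $M(\nu)=\nu^{-r}$ with $1<r<3$, our results give the following.

- The floor is $O(\alpha^rM(n))$. With decreasing steps and fixed $n$, the expected gap is $O(K^{-r})$.
- After about $N$ points, a weighted average of the iterates has expected gap asymptotically at most $C_rN^{-r}/c$, where $C_r$ depends only on $r$. No algorithm improves on $N^{-r}/c$ by more than a constant factor.
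- Independent scrambles can reach the exponent $r$ by using growing batches. With the step sizes allowed in (3), they then lose a factor of order $(Lh_2/(ch_1))^{r-1}$ in the worst case, however the batches and averaging weights are tuned.

Apart from Liu and Owen, the nearest result we know is that of Lu, Meng and De Sa (2022). For plain stochastic gradient descent (SGD) driven by a low discrepancy sequence, they obtain the rate $K^{-2}$ up to logarithms, under a bounded variation condition. To pass the exponent 2 we randomize the order of the batches and use a midpoint step. We show that neither device suffices alone.

Section 2 gives background on the optimizer and on earlier work. Section 3 describes the sampling scheme. Section 4 states the upper and lower bounds, and Section 5 checks their conditions on a VB problem. Section 6 discusses limitations. The appendix contains the proofs.

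## 2 Quasi-Newton optimization

### 2.1 Stochastic quasi-Newton

In stochastic L-BFGS (Byrd et al., 2016), the matrix $H_k$ is built from recent pairs of parameter differences and gradient differences. It is refreshed once every $B$ steps, and Liu and Owen do the same. We call such a run of $B$ steps an *epoch*. We use only two properties of an epoch's matrix $H$: it is determined before the epoch begins, and it is symmetric with $h_1I_d\preccurlyeq H\preccurlyeq h_2I_d$ for constants $0<h_1\le h_2$. It may change arbitrarily between epochs.

### 2.2 Literature review

Buchholz et al. (2018) analyzed SGD with independent RQMC batches. Recent bounds for preconditioned SGD with conditionally unbiased gradients, such as those of Scott et al. (2025), refine the constants in (3) and keep a floor linear in $\alpha$.

Stochastic approximation with low discrepancy inputs goes back to Lapeyre et al. (1990); see also Laruelle and Pagès (2012). Lu et al. (2022) obtained rates by bounding gradient errors over windows of steps. Parts (i) and (iii) of our Theorem 4.1 adapt that idea and the epochwise analysis of random reshuffling (Mishchenko et al., 2020). Lauand and Meyn (2022) prove nearly quartic rates for a continuous time algorithm driven by analytic functions of sinusoids. Theorem 4.4 shows that such rates are impossible on the classes studied here.

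For repeated passes over a fixed finite sum, second order errors can be reduced by symmetric orderings or extrapolation (Shaw and Whalley, 2025; Nguyen et al., 2026; Emmanouilidis et al., 2026). Shaw and Whalley identify the Euler step as an obstruction, as it is for us. In our setting each point is used in only one step. Randomized and quasi-randomized Runge–Kutta methods are due to Stengle (1990) and Coulibaly and Lécot (1999). Our dyadic expansion follows the discrete approach to rough differential equations of Davie (2008).

Averaging of iterates is due to Ruppert (1988) and Polyak and Juditsky (1992). A large net could also be exploited by minimizing its sample average (Balandat et al., 2020), or as the anchor of a variance reduced method (Frostig et al., 2015). Those algorithms compute gradients over the whole sample, which ours never does.

## 3 Scrambled net sampling

We use a digital $(t,s)$-sequence in base 2, such as that of Sobol', with nested uniform scrambling (Owen, 1995). For $\nu$ a power of 2, a *block* of size $\nu$ consists of the points with indices $i\nu,\dots,(i+1)\nu-1$ for some $i\ge0$. Each point is uniformly distributed, and all blocks of one size have the same distribution.

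The mean of a square integrable function over a block has variance $o(\nu^{-1})$ (Owen, 1997a). The variance is $O(\nu^{-2+\epsilon})$ under bounded Hardy–Krause variation. It is $O(\nu^{-3}\log^{s-1}\nu)$ for smooth functions on the closed cube (Owen, 1997b, 2008).

> **Algorithm 1.** Fix a starting point, a batch size $n$ that is a power of 2, and $\omega\in\{0,1/2\}$. In each epoch:
>
> 1. Take a length $B=2^m$, a step size $\alpha$ and a matrix $H$.
> 2. Draw a fresh scramble $\mathcal N$ of the first $N=nB$ points. Its $B$ blocks of size $n$ are the batches.
> 3. For every block of size greater than $n$, toss an independent fair coin to decide which half is used first. Call the ordered batches $\mathcal Z_0,\dots,\mathcal Z_{B-1}$.
> 4. For $k=0,\dots,B-1$, set
> $$\tilde\theta\gets\theta-\omega\alpha H\bar g(\mathcal Z_k;\theta),\qquad\theta\gets\theta-\alpha H\bar g(\mathcal Z_k;\tilde\theta).$$

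With $\omega=0$ the update is (2). With $\omega=1/2$ it is a midpoint step, which costs two gradient evaluations per point.

## 4 Theoretical guarantees

For a block $\mathcal B$, write $e(\mathcal B;\theta)=\bar g(\mathcal B;\theta)-\nabla F(\theta)$. Norms are Euclidean or spectral. The minimizer is $\theta^*$, and $F^*=F(\theta^*)$.

**Assumption 1.**

- (a) $F$ is $c$-strongly convex.
- (b) $\nabla F$ is $L$-Lipschitz.
- (c) $\mathbb E\|e(\mathcal B;\theta)\|^2\le M(\nu)$ for every $\theta$ and every block $\mathcal B$ of size $\nu$.

These are the conditions of Liu and Owen, with a variance bound for each sample size. Our iterates depend on the net that is being used, so we also need regularity of $g$ in $\theta$. Each result names the parts of the next assumption that it uses.

**Assumption 2.**

- (d) Every $g(z;\cdot)$ is $\ell$-Lipschitz, where $\ell\ge L$.
- (e) $\|g(z;\theta)-\nabla F(\theta)\|\le C$ for all $z,\theta$, and every $g(z;\cdot)$ has an $\ell_2$-Lipschitz derivative. We take $C>0$ and enlarge $\ell$ if necessary so that $\ell^2\ge C\ell_2$.
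- (f) With probability one, $\|e(\mathcal B;\theta)\|\le D(\nu)$ for all $\theta$ and all blocks $\mathcal B$ of size $\nu$.

For an epoch with $N=nB=n2^m$ points, put
$$M_j=M(N2^{-j}),\qquad D_j=D(N2^{-j}),\qquad\widetilde M=\sum_{j=0}^m8^{-j}M_j.$$
If $M(\nu)=M(1)\nu^{-r}$ with $r<3$, then $\widetilde M\le M(N)/(1-2^{r-3})$. Under (d) and (e) we also define, for a batch $\mathcal Z$,
$$M'=\ell^{-2}\sup_\theta\mathbb E\bigl(\|\nabla e(\mathcal Z;\theta)\|^2\|e(\mathcal Z;\theta)\|^2\bigr)\le4M(n).$$

**Theorem 4.1 (Optimality gap).** *Suppose that Assumption 1 and (d) hold. Run Algorithm 1 with constant $B$ and $\alpha$ such that $\tau:=\alpha B\ell h_2\le1/16$. Then for every multiple $K$ of $B$,*
$$\mathbb E(F(\theta_K)-F^*)\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{\alpha Lh_2^2}{2ch_1}\,B\,M(nB)+\frac{h_2}{ch_1}\,\tau^2R.\tag{4}$$

*(i) One may take $R=8\bigl(\sum_{j=0}^m2^{-j}M_j^{1/2}\bigr)^2$.*

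*(ii) Under (e), one may take $R=C_0\bigl(\widetilde M+(1-2\omega)M'/B^2\bigr)$, where $C_0$ is an absolute constant.*

*(iii) Under (f), with probability one,*
$$F(\theta_K)-F^*\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{8h_2}{ch_1}\Bigl(\sum_{j=0}^m2^{-j}D_j\Bigr)^2.$$

*Parts (i) and (iii) also hold when the batches are used in their natural order. If $B=1$ and $\omega=0$, then (4) holds with $R=0$ for all $\alpha\le1/(Lh_2)$, under Assumption 1 alone.*

*Proof.* See Section A.2. ∎

**Remark 4.1.** Let $M(\nu)=M(1)\nu^{-r}$ and $\alpha\ell h_2\le1/16$, and take the largest permitted $B$. The floor in (4) is then at most
$$C_r\frac{h_2}{ch_1}(\alpha\ell h_2)^rM(n),\qquad\text{compared with}\qquad\frac{h_2}{2ch_1}(\alpha Lh_2)M(n)\ \text{ in (3)}.$$
For $r<2$ this follows from (i), with the update (2) unchanged. For $2\le r<3$ it follows from (ii) with $\omega=1/2$.

**Remark 4.2.** The tail bound of Liu and Owen adds to (3) a term of order $\sqrt\alpha$ that does not decrease with $n$. If the Hardy–Krause variation of $g(\cdot;\theta)$ is bounded uniformly in $\theta$, then $D(\nu)=O(\nu^{-1+\epsilon})$. Part (iii) then gives a floor of $O((\alpha/n)^{2-2\epsilon})$ with probability one.

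To obtain convergence we lengthen the epochs. *Stage* $m=0,1,\dots$ consists of $T=\lceil48\ell h_2/(ch_1)\rceil$ epochs with $B=2^m$ and $\alpha=1/(16B\ell h_2)$.

**Corollary 4.2 (Rates at fixed batch size).** *Suppose that Assumption 1 and (d) hold. Fix $n$, and let $K$ run through the ends of the stages. Then $\mathbb E(F(\theta_K)-F^*)$ is*

- *$o(K^{-1})$ if $M(\nu)=o(\nu^{-1})$;*
- *$O(K^{-r})$ if $M(\nu)=O(\nu^{-r})$ with $r<2$.*

*If also (e) holds and $\omega=1/2$, then it is*

- *$O(K^{-r})$ if $M(\nu)=O(\nu^{-r})$ with $r<3$;*
- *$O(K^{-3}\log^sK)$ if $M(\nu)=O(\nu^{-3}\log^{s-1}\nu)$.*

*Proof.* See Section A.2. ∎

The constants in these rates involve $\ell/c$ and $h_2/h_1$. Averaging over one long epoch removes both from the leading term. Let $A=\nabla^2F(\theta^*)$.

**Theorem 4.3 (Averaged iterates).** *Suppose that Assumptions 1 and 2 hold with $D(\nu)\to0$. Fix $n$, an integer $m_0\ge0$ and $\Lambda\ge1$. Run stages $0,\dots,m-m_0$, and then one final epoch with $B=2^m$ and $\alpha=\Lambda/B$. Let $\theta_0,\dots,\theta_{B-1}$, $\mathcal N$, $N$ and $\widetilde M$ refer to the final epoch. Assume that $B^{2+2\omega}\widetilde M\to\infty$ as $m\to\infty$. Then the following hold with a constant $C_1$ that does not depend on $\Lambda$.*

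*(i) The average $\hat\theta=\sum_{k=0}^{B-1}\frac{2(B-k)}{B(B+1)}\theta_k$ satisfies*
$$\limsup_{m\to\infty}\frac{\mathbb E(F(\hat\theta)-F^*)}{\widetilde M}\le\frac{(1+C_1/\Lambda)^2}{c}.$$

*(ii) If $M(\nu)=M(1)\nu^{-r}$ with $1\le r<2$, then $\bar\theta=B^{-1}\sum_{k=0}^{B-1}\theta_k$ satisfies*
$$\limsup_{m\to\infty}N^r\,\mathbb E\bigl\|\bar\theta-\theta^*+A^{-1}\bar g(\mathcal N;\theta^*)\bigr\|^2\le C_1\Lambda^{r-2}.$$

*Proof.* See Section A.3. ∎

**Remark 4.3.** The whole run uses at most $(1+2^{1-m_0}T)N$ points for gradients. Choosing first $m_0$ and then $\Lambda$ large gives an asymptotic gap of at most $(1+\epsilon)\widetilde M/c$ from $(1+\epsilon)N$ points. When $\omega=1/2$, the condition on $\widetilde M$ holds as soon as the bound $M(\nu)$ is at least a positive multiple of $\nu^{-3}$.

In (ii), $-A^{-1}\bar g(\mathcal N;\theta^*)$ is the linearized error of the exact minimizer of the sample average over $\mathcal N$. So (ii) is a scrambled net version of the Ruppert–Polyak–Juditsky theorem.

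The lower bounds use $d=s=1$ and the scrambled van der Corput sequence. Parts (i) and (ii) concern
$$f(z;\theta)=c\theta^2/2-\theta\varphi(z),\tag{5}$$
which satisfies (a), (b) and (d) for any $\ell=L\ge c$.

**Theorem 4.4 (Lower bounds).** *Let $1<r\le3$.*

*(i) If $|\varphi(z)-\varphi(z')|\le|z-z'|^{(r-1)/2}$, then (5) satisfies Assumptions 1 and 2 with $M(\nu)=\nu^{-r}$ and $D(\nu)\to0$. Every randomized algorithm that makes at most $N$ evaluations of $f$ or its $\theta$-derivatives has expected gap at least $2^{-11}N^{-r}/c$ for some such $\varphi$.*

*(ii) There is a problem (5), satisfying Assumptions 1 and 2 with $M(\nu)=\nu^{-r}$ and $D(\nu)\to0$, with the following property. Run (2) from $\theta_0=1$ with $H_k=h_1$ and independent scrambles. Use any deterministic steps $0<\alpha_k\le1/(Lh_2)$ and any deterministic batch sizes $n_k$ that are powers of 2 with sum $N$. Then every fixed convex combination of the iterates has expected gap at least*
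$$\min\Bigl\{\frac c8,\ \frac{\kappa^{r-1}N^{-r}}{32c}\Bigr\},\qquad\kappa=\frac{Lh_2}{ch_1}.$$
*With $K$ batches of size $n$, the expected gap is also at least $\min\{c/8,\,M(n)/(8cK)\}$.*

*(iii) Let $n=1$, $H=1$ and $1/32<\tau\le1/16$. If either the midpoint step or the coin tosses are omitted from Algorithm 1, then the limiting expected gap can be of order at least $\alpha^2$ as $\alpha\to0$. This happens on problems that satisfy Assumptions 1 and 2 with $M(\nu)=0$ for all $\nu\ge2$.*

*Proof.* See Section A.4. ∎

## 5 Variational Bayes

Consider logistic regression with data $(x_i,y_i)$, $y_i=\pm1$, and prior $\beta\sim\mathcal N(0,I_d)$. Take the variational location family $\beta=\theta+\psi(z)$. Up to a constant, the negative evidence lower bound has the form (1) with
$$f(z;\theta)=\sum_i\log\bigl(1+e^{-y_ix_i^{\mathsf T}(\theta+\psi(z))}\bigr)+\frac{\|\theta\|^2}2,$$
provided that $\psi(z)$ has mean zero. As a function of $\beta$, the sum has bounded derivatives of every positive order. Hence (a), (b), (d) and (e) hold, with $c=1$.

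For a Gaussian family with fixed covariance, $\psi(z)=\Sigma^{1/2}\Phi^{-1}(z)$. The functions $g(\cdot;\theta)-\theta$ are uniformly bounded, and they are equicontinuous on compact subsets of the open cube. So (f) holds with $D(\nu)\to0$. Their mixed partial derivatives in $(z_i)_{i\in v}$ are $O(\prod_{i\in v}\min(z_i,1-z_i)^{-1})$ for every $v\subseteq\{1,\dots,s\}$, uniformly in $\theta$. Under this growth condition scrambled nets have variance $O(\nu^{-2+\epsilon})$ (He et al., 2023, Theorem 3.1). Corollary 4.2 gives a gap of $O(K^{-2+\epsilon})$ for the update (2) with one point per step.

If $\psi$ is smooth on the closed cube, as for uniform or truncated Gaussian coordinates, then $M(\nu)=O(\nu^{-3}\log^{s-1}\nu)$. The midpoint update then gives $O(K^{-3}\log^sK)$.

## 6 Discussion

Sharing a net across steps carries the RQMC variance rate over from the batch size to the number of iterations. With averaging it also removes the condition numbers from the leading term.

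The results have limits. For $B>1$ they need (d), and beyond $r=2$ they need (e), while (3) needs neither. Condition (d) typically fails for Gaussian families whose scale is being optimized. The matrix $H$ must be held fixed for a number of steps of order $1/\alpha$, and Theorem 4.1 applies at the ends of epochs. At $r=3$ we lose one logarithm relative to the variance of the net. Theorem 4.3 is asymptotic, and our bound on its lower order terms grows exponentially in $\Lambda\ell h_2$. We have not run numerical experiments.

## A Proof of main theorems

Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, with the essential supremum for $q=\infty$.

### A.1 Analysis of one epoch

Consider one epoch, and a center $\theta^\circ$ determined before it begins. Put $\lambda=\alpha B$, $\tau=\lambda\ell h_2$ and $S=(H/h_2)^{1/2}$, so that $\|S\|\le1$. In this section we assume only that $\tau/B\le1/2$. Use the coordinates $\theta=\theta^\circ+\lambda h_2Sx$, and define
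$$v_k(x)=-B^{-1}S\bigl[\bar g(\mathcal Z_k;\theta^\circ+\lambda h_2Sx)-\nabla F(\theta^\circ)\bigr],\qquad p=S\nabla F(\theta^\circ).$$
We study the centered recursion
$$\tilde x_k=x_k+\omega v_k(x_k),\qquad x_{k+1}=x_k+v_k(\tilde x_k).\tag{6}$$
Algorithm 1 is (6) with $v_k-p/B$ in place of $v_k$. By (d), $v_k$ is $(\tau/B)$-Lipschitz. Under (e), its derivative is Lipschitz with constant $\lambda^2h_2^2\ell_2/B\le\tau^2/(CB)$. Put
$$a_k=v_k(0),\qquad u_k=x_{k+1}-x_k-a_k,\qquad\text{and, under (e),}\quad G_k=v_k'(0).$$

An *interval of depth* $j$, for $0\le j\le m$, is one of the $2^j$ consecutive equal parts of $I_0=\{0,\dots,B-1\}$. The earlier and later halves of an interval $J$ are $J'$ and $J''$. Sums over $J$ run over intervals with at least two elements. A subscript $I$ denotes a sum, as in $a_I=\sum_{k\in I}a_k$.

The batches used in an interval $I$ of depth $j$ form a block of size $N2^{-j}$. That block is selected by the coins, independently of the scramble. Hence
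$$\|a_I\|_2\le2^{-j}M_j^{1/2},\qquad\|a_I\|_\infty\le2^{-j}D_j,\qquad\|G_I\|\le\tau2^{-j}.\tag{7}$$
Under (e) we may and do take $D_j\le C$.

The coins also give an **orthogonality property**. Suppose that each $\Psi_J$ is a square integrable function of the past and of the two point sets used in $J'$ and $J''$, and that it changes sign when those sets are exchanged. Then the $\Psi_J$ are orthogonal. To see this, exchange the halves of $J$. This preserves the law of the ordering and negates $\Psi_J$. It leaves unchanged every other $\Psi_{\tilde J}$ of the same or smaller depth.

**Lemma 1.** *For $1\le q\le\infty$ let $\Sigma_q=\|x_0\|_q+\sum_{j=0}^m\max_{\operatorname{depth}I=j}\|a_I\|_q$. Then all $\|x_k\|_q$ and $\|\tilde x_k\|_q$ are at most $\frac74e^{5\tau/4}\Sigma_q$. If $\tau\le1/16$, then $\|x_B\|_q\le2\Sigma_q$ and $\|u_{I_0}\|_q\le2\tau\Sigma_q$.*

*Proof.* The set $\{0,\dots,k-1\}$ is a disjoint union of intervals of distinct depths, and $\|u_i\|\le(\tau/B)\|\tilde x_i\|$. So
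$$\|x_k\|_q\le\Sigma_q+\frac\tau B\sum_{i<k}\|\tilde x_i\|_q,\qquad\|\tilde x_k\|_q\le\frac54\|x_k\|_q+\frac12\Sigma_q.$$
The discrete Gronwall inequality gives the first claim. The others follow because $\frac74e^{5/64}<2$. ∎

**Lemma 2.** *For any matrices $\Gamma_k$ and any interval $I$,*
$$\begin{aligned}\sum_{k\in I}\Gamma_k(x_k+\omega a_k)={}&\Gamma_I\bigl(x_{\min I}+\tfrac12a_I\bigr)+\bigl(\omega-\tfrac12\bigr)\sum_{k\in I}\Gamma_ka_k\\&+\frac12\sum_{J\subseteq I}(\Gamma_{J''}a_{J'}-\Gamma_{J'}a_{J''})+\sum_{J\subseteq I}\Gamma_{J''}u_{J'}.\end{aligned}\tag{8}$$

*Proof.* For $i<k$ in $I$ there is exactly one $J\subseteq I$ with $i\in J'$ and $k\in J''$. Since $x_k-x_{\min I}=\sum_{i\in I,\,i<k}(a_i+u_i)$, the left side equals
$$\Gamma_Ix_{\min I}+\omega\sum_{k\in I}\Gamma_ka_k+\sum_{J\subseteq I}\Gamma_{J''}(a_{J'}+u_{J'}).$$
For the same reason, $\Gamma_Ia_I=\sum_{k\in I}\Gamma_ka_k+\sum_{J\subseteq I}(\Gamma_{J''}a_{J'}+\Gamma_{J'}a_{J''})$. Combining the two identities gives (8). ∎

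The midpoint step removes the second term of (8), and the coins make the summands of the third term orthogonal. The next lemma controls the fourth term.

**Lemma 3.** *Assume (c), (d) and (e), and let $\tau\le\tau_0$. Put*
$$\sigma^2=\widetilde M+(1-2\omega)M'/B^2,\qquad\sigma_0=\sigma+\|x_0\|_2+\|x_0\|_4^2/C.$$
*Then every interval $I$ of depth $j$ satisfies*
$$\|u_I\|_2\lesssim\tau2^{-j/2}\sigma_0,\qquad\|x_{\min I}\|_2\lesssim2^{j/2}\sigma_0,$$
*with implied constants that depend only on $\tau_0$.*

*Proof.* We have $M_j\le8^j\sigma^2$ and $\|X\|_4^2\le\|X\|_2\|X\|_\infty$. So (7) gives
$$\|a_I\|_2\le2^{j/2}\sigma,\qquad\|a_I\|_4\le2^{-j/4}(D_j\sigma)^{1/2}.\tag{9}$$
Thus $\Sigma_2\lesssim B^{1/2}\sigma_0$ and $\Sigma_4^2\lesssim C\sigma_0$.

Write $u_k=G_k(x_k+\omega a_k)+\rho_k$, where
$$\rho_k=\bigl[v_k(\tilde x_k)-a_k-G_k\tilde x_k\bigr]+\omega G_k(v_k(x_k)-a_k).$$
Then $\|\rho_k\|\le\tau^2\|\tilde x_k\|^2/(2CB)+\tau^2\|x_k\|/(2B^2)$. By Lemma 1,
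$$B\|\rho_k\|_2\lesssim\tau^2(\Sigma_4^2/C+\Sigma_2/B)\lesssim\tau^2\sigma_0.\tag{10}$$

Apply (8) with $\Gamma_k=G_k$. Three of its terms are $O(\tau2^{-j/2}\sigma)$ in $L^2$.

- By (7) and (9), $\|G_Ia_I\|_2\le\tau2^{-j/2}\sigma$.
- There are $2^{i-1-j}$ intervals $J\subseteq I$ whose halves have depth $i$. By orthogonality,
$$\Bigl\|\frac12\sum_{J\subseteq I}(G_{J''}a_{J'}-G_{J'}a_{J''})\Bigr\|_2^2\le\sum_{i>j}2^{i-1-j}\tau^216^{-i}M_i\le\tau^22^{-j}\sigma^2.\tag{11}$$
- The sum $\sum_{k\in I}G_ka_k$ occurs only when $\omega=0$. Let $\bar G=-\alpha H^{1/2}\nabla^2F(\theta^\circ)H^{1/2}$. Then $\|\bar Ga_I\|_2\le(\tau/B)2^{j/2}\sigma\le\tau2^{-j/2}\sigma$. Also $\sum_{k\in I}\|(G_k-\bar G)a_k\|_2\le\tau2^{-j}\sqrt{M'}/B\le\tau2^{-j}\sigma$.

Together with (10), these give
$$\|u_I\|_2\le\tau2^{-j}\|x_{\min I}\|_2+\sum_{J\subseteq I}\|G_{J''}u_{J'}\|_2+O(\tau2^{-j/2}\sigma_0).\tag{12}$$

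Let $j_0\ge0$ be the least integer with $\tau2^{-j_0}\le1/2$, so that $j_0\le m$. Fix an interval $I_*$ of depth $j_0$, and put $X=\|x_{\min I_*}\|_2$. Let $U_j$ be the largest $\|u_I\|_2$ over $I\subseteq I_*$ of depth $j$, and let $U=\sum_{j>j_0}U_j$.

For such an $I$, the indices in $I_*$ that precede $I$ form a disjoint union of intervals of distinct depths in $(j_0,j]$. So
$$\|x_{\min I}\|_2\le X+U+O(2^{j/2}\sigma).$$
The sum over $J$ in (12) is at most $\sum_{i>j}2^{i-1-j}\tau2^{-i}U_i\le\tau2^{-j}U/2$. Therefore
$$U_j\le\tau2^{-j}\bigl(X+\tfrac32U\bigr)+O(\tau2^{-j/2}\sigma_0),\qquad j\ge j_0.$$
Summing over $j>j_0$ gives $U\le X/2+3U/4+O(\sigma_0)$. Since $U$ is finite by Lemma 1, $U\lesssim X+\sigma_0$. Both claims thus hold inside $I_*$ with $X+\sigma_0$ in place of $\sigma_0$.

The next interval of depth $j_0$ starts at a point whose $L^2$ norm is at most $X+\|a_{I_*}\|_2+U_{j_0}\lesssim X+\sigma_0$. There are at most $\max(1,4\tau_0)$ such intervals, so by induction $X\lesssim\sigma_0$ for all of them. An interval of depth less than $j_0$ is a union of boundedly many of them, which completes the proof. ∎

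### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $\theta^\circ$ be the start of an epoch and $\theta^+$ its end. Let $x_k$ solve (6) from $x_0=0$, and let $y_k$ be the algorithm's iterates in the same coordinates. Then
$$y_{k+1}-x_{k+1}=y_k-x_k-p/B+\zeta_k,\qquad\zeta_k=v_k(\tilde y_k)-v_k(\tilde x_k).$$
Suppose that $\|y_k-x_k\|\le3k\|p\|/(2B)$. Then
$$\|\tilde y_k-\tilde x_k\|\le\Bigl(1+\frac\tau{2B}\Bigr)\|y_k-x_k\|+\frac{\|p\|}{2B}\le\frac{(2k+1)\|p\|}B.$$
Hence $\|\zeta_k\|\le\tau(2k+1)\|p\|/B^2\le\|p\|/(2B)$, and the supposition holds for $k+1$. It holds for $k=0$, so summing over $k$ gives
$$y_B=-p+x_B+\zeta,\qquad\|\zeta\|\le\tau\|p\|.$$

Put $\gamma=\lambda Lh_2\le\tau$. By (b),
$$\begin{aligned}\frac{F(\theta^+)-F(\theta^\circ)}{\lambda h_2}&\le p^{\mathsf T}y_B+\frac\gamma2\|y_B\|^2\\&=-\Bigl(1-\frac\gamma2\Bigr)\|p\|^2+(1-\gamma)p^{\mathsf T}(x_B+\zeta)+\frac\gamma2\|x_B+\zeta\|^2.\end{aligned}\tag{13}$$
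For any splitting $x_B=a+u$, we have
$$|p^{\mathsf T}u|\le\tfrac18\|p\|^2+2\|u\|^2,\qquad\|a+u+\zeta\|^2\le\tfrac32\|a\|^2+6\|u\|^2+6\|\zeta\|^2.$$
Since $\gamma/2+\tau+1/8+3\gamma\tau^2\le1/4$, the right side of (13) is at most
$$-\tfrac34\|p\|^2+(1-\gamma)p^{\mathsf T}a+\tfrac34\gamma\|a\|^2+3\|u\|^2.$$
Let $\Delta^\circ$ and $\Delta^+$ be the gaps at $\theta^\circ$ and $\theta^+$. By (a), $h_2\|p\|^2\ge h_1\|\nabla F(\theta^\circ)\|^2\ge2ch_1\Delta^\circ$. Thus
$$\Delta^+\le\bigl(1-\tfrac32\lambda ch_1\bigr)\Delta^\circ+\lambda h_2\bigl[(1-\gamma)p^{\mathsf T}a+\tfrac34\gamma\|a\|^2+3\|u\|^2\bigr].\tag{14}$$
Bernoulli's inequality gives $0\le1-\frac32\lambda ch_1\le(1-\alpha ch_1)^B$.

Take $a=a_{I_0}=-Se(\mathcal N;\theta^\circ)$ and $u=u_{I_0}$. The scramble is independent of the past, so $\mathbb E(p^{\mathsf T}a)=0$ and $\mathbb E\|a\|^2\le M(nB)$. If $2\|u_{I_0}\|_2^2\le\tau^2R$ in every epoch, then iterating (14) gives the floor
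$$\frac{h_2}{ch_1}\Bigl(\frac\gamma2M(nB)+\tau^2R\Bigr),$$
which is the one in (4). Part (i) now follows from Lemma 1 and (7). Part (ii) follows from Lemma 3 with $j=0$ and $x_0=0$.

For (iii), take $a=0$ and $u=x_B$ in (14), and use Lemma 1 with $q=\infty$. Neither (i) nor (iii) uses orthogonality, so both hold without the coins.

If $B=1$ and $\omega=0$, then $\zeta=0$ and $x_B=a_0$. For $\gamma\le1$, the right side of (13) has conditional mean at most $-\|p\|^2/2+\gamma M(n)/2$. Iterating gives (4) with $R=0$. This proves Theorem 4.1. ∎

For the corollary, each stage has $(1-\alpha ch_1)^{TB}\le e^{-3}<1/16$. Let $\phi_i$ be the floor of stage $i$. The expected gap after stage $m$ is then at most
$$16^{-m-1}(F(\theta_0)-F^*)+\sum_{i=0}^m16^{-(m-i)}\phi_i.\tag{15}$$
In the four cases, parts (i) and (ii) show that $\phi_i$ is $o(2^{-i})$, $O(2^{-ri})$, $O(2^{-ri})$ and $O(i^s8^{-i})$, respectively. The claims follow because $K=T(2^{m+1}-1)$. ∎

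### A.3 Proof of Theorem 4.3

Apply Section A.1 to the final epoch with $\theta^\circ=\theta^*$. Then $p=0$, so (6) is the algorithm itself. The value $\tau=\Lambda\ell h_2$ is fixed, and $\tau/B\le1/2$ for large $m$. By hypothesis, $\sigma^2=(1+o(1))\widetilde M$, $B^3\sigma^2\to\infty$ and $(1-2\omega)/B=o(\sigma)$. Implied constants may depend on $\Lambda$ unless we say otherwise.

**The starting point.** Halving $B$ multiplies $\sigma^2$ by at most 8. So Theorem 4.1(ii), (15) and strong convexity give
$$\|\theta_0-\theta^*\|_2\le C_2\sigma\tag{16}$$
for large $m$, with $C_2$ independent of $\Lambda$. The almost sure version of (15), obtained from Theorem 4.1(iii), gives $\|\theta_0-\theta^*\|_\infty\to0$.

Hence $\|x_0\|_4^2=o(\sigma)$ and $\sigma_0=O(\sigma)$. For fixed $j$ we have $D_j\to0$. By (7), (9) and dominated convergence,
$$\Sigma_4^2=o(\sigma),\qquad\Sigma_\infty\to0.\tag{17}$$

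**Linearization.** Let $P=I_d-\alpha H^{1/2}AH^{1/2}$. It is symmetric with spectrum in $[1/2,\,1-\alpha ch_1]$. With $\Gamma_k=G_k-(P-I_d)$, we have
$$x_{k+1}=Px_k+a_k+\xi_k,\qquad\xi_k=\Gamma_k(x_k+\omega a_k)+\omega(P-I_d)a_k+\rho_k.$$

For a block of size $\nu$, the function $e(\mathcal B;\cdot)$ is bounded by $D(\nu)$ and has a $2\ell_2$-Lipschitz derivative. Taylor's formula gives $\|\nabla e(\mathcal B;\theta^*)\|\le2D(\nu)/t+\ell_2t$ for every $t>0$. So there is a bounded deterministic function $\eta(\nu)\to0$ such that $\|\Gamma_I\|\le2^{-j}\eta_j$ at depth $j$, where $\eta_j=\eta(N2^{-j})$.

Let $\Xi_j$ be the largest $\|\xi_I\|_2$ at depth $j$. Bound the four terms of (8) using Lemma 3, (7), (9) and the calculation in (11). Bound the other two parts of $\xi_I$ using (9) and (10). In that order, we get
$$\begin{aligned}\Xi_j\lesssim{}&2^{-j/2}\eta_j\sigma+\frac{(1-2\omega)2^{-j}}B+2^{-j/2}\Bigl(\sum_{i=0}^m8^{-i}\eta_i^2M_i\Bigr)^{1/2}+2^{-j}\sigma\sum_{i=0}^m2^{-i/2}\eta_i\\&+\frac{2^{j/2}\sigma}B+2^{-j}\Bigl(\Sigma_4^2+\frac{\Sigma_2}B\Bigr).\end{aligned}$$
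Dominated convergence gives $\sum_i2^{-i/2}\eta_i\to0$. Also
$$\sum_{i=0}^m8^{-i}\eta_i^2M_i=B^{-3}\sum_{l=0}^m\eta(n2^l)^2\,8^lM(n2^l)=o(\widetilde M),$$
because $\eta(n2^l)\to0$ and $\sum_{l\le m}8^lM(n2^l)=B^3\widetilde M\to\infty$. Using (17) and $\Sigma_2\lesssim B^{1/2}\sigma$ for the last term, we conclude that
$$\sum_{j=0}^m\Xi_j=o(\sigma).\tag{18}$$

**Averaging.** Let $w_k$ be the weights of either average, with $w_k=0$ for $k\ge B$. They are nonincreasing, sum to one, and are at most $2/B$. Solving the linear recursion gives
$$\sum_kw_kx_k=Qx_0+\sum_kV_k(a_k+\xi_k),\qquad Q=\sum_kw_kP^k,\quad V_k=\sum_{i\ge0}w_{k+1+i}P^i.$$
Here $\|Q\|\le2/(\Lambda ch_1)$, $\|V_k\|\le1$ and $\|V_k-V_{k+1}\|\le w_{k+1}\le2/B$. Telescoping along the binary digits of $k$ gives
$$\sum_kV_k\xi_k=V_0\xi_{I_0}+\sum_J(V_{\min J''}-V_{\min J})\,\xi_{J''}.$$
There are $2^{j-1}$ terms with $J''$ of depth $j$, and each has a coefficient of norm at most $2^{1-j}$. By (18), this sum is $o(\sigma)$ in $L^2$.

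Put $Y=H^{1/2}(H^{1/2}AH^{1/2})^{-1/2}$, so that $YY^{\mathsf T}=A^{-1}$ and $Y^{\mathsf T}AY=I_d$. Let $b_k=Y^{\mathsf T}\bar g(\mathcal Z_k;\theta^*)$ and $W_k=(I_d-P)V_k$. In the original coordinates,
$$\sum_kw_k\theta_k-\theta^*=-Y\sum_kW_kb_k+SQS^{-1}(\theta_0-\theta^*)+o(\sigma)\quad\text{in }L^2.\tag{19}$$
By (16), the middle term has $L^2$ norm at most $C_3\sigma/\Lambda$, with $C_3$ independent of $\Lambda$. At depth $j$ we have $\mathbb E\|b_I\|^2\le|I|^2M_j/c$, and this also holds conditionally on the past.

**Part (i).** Here $0\le w_k-w_{k+1}\le2/B^2$. Diagonalizing $P$ gives $\|W_k-W_{k+1}\|\le2/B^2$. Also $\sum_kW_k=I_d-Q$, which has norm at most 1. Let $\overline W_I$ be the mean of $W_k$ over $I$. Then
$$\sum_kW_kb_k=\overline W_{I_0}b_{I_0}+\frac12\sum_J(\overline W_{J'}-\overline W_{J''})(b_{J'}-b_{J''}).$$
The first term does not depend on the coins, and the others have the sign change property. So all the terms are orthogonal. When the halves of $J$ have depth $j$, $\|\overline W_{J'}-\overline W_{J''}\|\le2^{1-j}/B$. Therefore
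$$\mathbb E\Bigl\|\sum_kW_kb_k\Bigr\|^2\le\frac1c\Bigl(M_0+\sum_{j=1}^m2^{j-1}\cdot4\cdot16^{-j}M_j\Bigr)\le\frac{2\widetilde M}c.$$
With (19), this gives
$$\|A^{1/2}(\hat\theta-\theta^*)\|_2\le(2\widetilde M/c)^{1/2}\bigl(1+C_1/\Lambda+o(1)\bigr).$$
Finally, $F(\hat\theta)-F^*\le\frac12\|A^{1/2}(\hat\theta-\theta^*)\|^2+\frac{\ell_2}6\|\hat\theta-\theta^*\|^3$. Lemma 1 and (17) give $\|\hat\theta-\theta^*\|_\infty\to0$, so the cubic term has mean $o(\widetilde M)$. This proves (i).

**Part (ii).** Here $W_k=(I_d-P^{B-1-k})/B$, and $Yb_{I_0}/B=A^{-1}\bar g(\mathcal N;\theta^*)$. By (19), it remains to bound $B^{-1}\sum_kP^{B-1-k}b_k$. The implied constants below do not depend on $\Lambda$.

Condition on the past, and take a unit eigenvector of $P$ with eigenvalue $\mu$. Let $t_i$ be the component of $b_{B-i}+\dots+b_{B-1}$ along it. The last $i$ indices form a disjoint union of intervals of distinct sizes, so $\|t_i\|_2\lesssim\sum_{2^l\le i}2^{l(1-r/2)}\lesssim i^{1-r/2}$.

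The corresponding component of $\sum_kP^{B-1-k}b_k$ is $\sum_{i=1}^B\pi_it_i$, where $\pi_i=\mu^{i-1}-\mu^i$ for $i<B$ and $\pi_B=\mu^{B-1}$. The $\pi_i$ form a probability distribution with mean at most $1/(1-\mu)\le B/(\Lambda ch_1)$. By Jensen's inequality, the component has $L^2$ norm $O((B/\Lambda)^{1-r/2})$. Summing over an orthonormal eigenbasis and dividing by $B$ gives $O(\Lambda^{r/2-1}B^{-r/2})$. Since $\Lambda^{-1}\le\Lambda^{r/2-1}$, (ii) follows. ∎

### A.4 Proof of Theorem 4.4

Put $\beta=(r-1)/2$. A block of $\nu$ scrambled van der Corput points has one uniform point in each dyadic cell of length $1/\nu$, independently across cells. For (5), $\theta^*=c^{-1}\int\varphi$ and the gap is $c(\theta-\theta^*)^2/2$.

**Part (i).** The Hölder condition gives $M(\nu)=\nu^{-r}$ and $D(\nu)=\nu^{-\beta}$, and (e) holds with $C=1$ and $\ell_2=0$.

For the lower bound we use the argument of Bakhvalov (1959). Cut $[0,1]$ into $2N$ equal cells, and let $\delta(z)$ be the distance from $z$ to the nearest cell endpoint. On each cell put $\varphi=\pm\delta^\beta/2$, with independent fair signs. Every such $\varphi$ satisfies the Hölder condition. Each cell contributes $\pm\iota$ to the integral, where $\iota=(4N)^{-1-\beta}/(1+\beta)$.

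After $N$ evaluations, at least $N$ signs are unobserved, and they remain independent and fair. The expected gap, averaged over the signs, is therefore at least $N\iota^2/(2c)\ge2^{-11}N^{-r}/c$.

**Part (ii).** Let $\varepsilon_i(z)=\pm1$ according to the $i$th binary digit of $z$, and take
$$\varphi=(4^\beta-1)^{1/2}\sum_{i\ge1}2^{-i\beta}\varepsilon_i.$$
This function is bounded, with $\theta^*=0$ and $D(\nu)=O(\nu^{-\beta})$. Its mean over a block of size $\nu$ has variance exactly $\nu^{-r}$.

Let $\bar\varphi_k$ be the batch means, and let $\gamma_k=\alpha_kch_1\le1/\kappa$. The recursion is $\theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\bar\varphi_k/c$. Any convex combination of the iterates equals $\pi+\sum_k\pi_k\bar\varphi_k/c$, where $\pi\ge0$, $0\le\pi_k\le1/\kappa$ and $\pi+\sum_k\pi_k=1$. Its expected gap is
$$\frac{c\pi^2}2+\frac1{2c}\sum_k\pi_k^2n_k^{-r}.$$
If $\pi\ge1/2$, this is at least $c/8$. Otherwise $\sum_k\pi_k>1/2$, and Hölder's inequality gives
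$$\tfrac12\kappa^{(r-1)/(r+1)}\le\sum_k\pi_k^{2/(r+1)}\le\Bigl(\sum_k\pi_k^2n_k^{-r}\Bigr)^{1/(r+1)}N^{r/(r+1)}.$$
Raising this to the power $r+1\le4$ gives the first bound. The second follows from $\sum_k\pi_k^2\ge1/(4K)$.

**Part (iii).** Take $g(z;\theta)=\theta+\varepsilon_1(z)(1+\chi(\theta)/2)$, where $\chi$ is smooth with compact support. Then $F(\theta)-F^*=\theta^2/2$. Every block of size 2 contains both signs of $\varepsilon_1$, so $M(\nu)=0$ for $\nu\ge2$. Let $\alpha$ be small enough that $B\ge2$.

First keep the coins, and take $\omega=0$, $\theta_0=0$ and $\chi(\theta)=\theta$ on $[-2,2]$. The two possible steps are $\theta\mapsto(1-3\alpha/2)\theta-\alpha$ and $\theta\mapsto(1-\alpha/2)\theta+\alpha$, and both preserve $[-2,2]$. A pair of steps multiplies $\theta$ by $1-2\alpha+3\alpha^2/4$. It then adds $\alpha^2/2$ or $-3\alpha^2/2$, with equal probability. Along even $K$, $\mathbb E\theta_K\to-\alpha/(4-3\alpha/2)$, so the limiting expected gap is at least $\alpha^2/32$.

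Next omit the coins, and take $\omega=1/2$ and $\chi=0$. A step is $\theta\mapsto\theta-\alpha'(\theta+\varepsilon_1)$, with $\alpha'=\alpha(1-\alpha/2)$. In the natural order the signs alternate, and the scramble chooses the first one fairly. Each epoch therefore contributes the term
$$\pm\alpha'^2\sum_{i<B/2}(1-\alpha')^{2i},$$
with a fair sign independent of the past. Since $\alpha B$ is bounded above and below, this term has size of order $\alpha$. The expected gap at the end of every epoch is thus at least of order $\alpha^2$. ∎
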